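\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\SSur}{\mathsf{SS}}
\newcommand{\BSur}{\mathsf{BS}}
\newcommand{\vex}{\operatorname{vex}}

\title{Price Discrimination with a Bayesian Seller:\\ An $O(mn)$-Size Characterization by Convex Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider third-degree price discrimination with $n$ possible buyer values and $m$ possible production costs, where the cost is private to the seller and independent of the values. \citet{DLTZ} describe the achievable pairs of seller and buyer surplus by a linear program with $O(mn^3)$ variables. We give an exact description with $O(mn)$ variables, constraints and nonzero coefficients. It also determines the achievable \emph{profiles}, which record who buys and how much revenue is raised at each cost, and for profiles its size is optimal up to a constant factor. A profile can be tested in $O(mn)$ arithmetic operations by computing $m+1$ convex envelopes. For any linear combination of the two surpluses whose weights are not both negative, linear programming is unnecessary. We give a strongly polynomial algorithm that finds an optimal outcome in $O((m+n)\log^2(m+n))$ operations and writes out an optimal segmentation in $O(n^2)$ more. Both results rest on a greedy rule that builds segments by always extending the cheapest ones available.

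\medskip
\noindent\textsc{JEL Classification:} D42, D47, D82, D83.

\noindent\textsc{Keywords:} Market segmentation, Private costs, Virtual values, Extended formulations.
\end{abstract}

\newpage
\section{Introduction}

A monopolist who can tell groups of buyers apart will quote each group its own price. Whoever decides how the market is divided into such groups, or \emph{segments}, therefore influences both how much surplus is created and who receives it. When the production cost is known, \citet{BBM} determined the full extent of this influence. The achievable pairs of seller and buyer surplus fill a triangle: the seller earns at least the profit of uniform pricing, buyers earn at least zero, and the total is at most the efficient surplus.

The designer's task is harder when only the seller knows the cost. Suppose that a mass $1/3$ of buyers have value $2$, a mass $2/3$ have value $4$, and the cost is $0$ or $1$. At either cost the uniform price is $4$ and buyers get nothing. If the low-value buyers are pooled with a mass $1/3$ of high-value buyers, the seller is willing to charge this pool $2$ at cost $0$, which gives buyers a surplus of $2/3$. At cost $1$, however, the price stays at $4$. Pooling them with a mass $1/6$ instead works at both costs, but gives buyers only $1/3$. Every segment is thus a compromise among the seller's types.

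\paragraph{The model and the state of the art.}
\citet{DLTZ} study this problem with $n$ values and $m$ costs, the cost being drawn from a public distribution. A segment induces one price for each cost, so the direct linear program (LP) is exponentially large. Their main theorem describes the welfare region as a projection of a polytope of discounted flows, and concludes that any linear objective can be optimized in polynomial time. The variables of this polytope are indexed by a cost and three values, so there are $\Theta(mn^3)$ of them in the worst case. In a closely related screening model, \citet{BHW} reduce the search for the buyer-optimal segmentation to a problem with a majorization constraint. We ask how small an exact description of the \emph{whole} region can be, and how quickly one can optimize over it.

\subsection{Results and Techniques}

\paragraph{Greedy insertion.}
We build segments from high values to low values, and from high costs to low costs. Each buyer is assigned the virtual value that she should have in her segment. She is then added to segments whose current lowest value exceeds her own, in the proportion that produces this virtual value. The only decision is which segments to use, and we show that the cheapest eligible ones are always a safe choice. The proof tracks one convex function, the \emph{headroom}, whose value at $t$ is the revenue that would be lost by capping all prices at $t$.

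\paragraph{A description of size $O(mn)$.}
The headroom is all that one cost type needs to pass on to the next. It consists of $n$ numbers, and its evolution is governed by local linear inequalities. This characterizes the achievable \emph{profiles}, which list for each cost the revenue and the mass of buyers of each value who buy. Both surpluses are linear in the profile.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}, Corollary~\ref{cor:lp} and Proposition~\ref{prop:dim}]
The achievable profiles, and hence the achievable welfare outcomes, form a projection of a polytope with $O(mn)$ variables, constraints and nonzero coefficients. For profiles, $\Omega(mn)$ variables are necessary in the worst case. Whether a profile is achievable can be decided in $O(mn)$ arithmetic operations.
\end{theorem}

This saves a factor of $n^2$ over \citet{DLTZ}, for every objective. The test takes a convex envelope after each cost type. If the envelopes are omitted, it reduces to the majorization constraint. That constraint alone gives the wrong welfare region already with three values and two costs (Proposition~\ref{prop:example}).

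\paragraph{Optimization without linear programming.}
When buyer surplus has positive weight, higher values should receive higher virtual values. The greedy rule can then process all buyers in a single pass, and majorization is enough. The remaining problem still has about $mn$ pairs of a value and a virtual value. We solve it without examining most of them, using the fact that the optimal virtual value is monotone in both the buyer's value and a Lagrange multiplier.

\begin{theorem}[Informal version of Theorem~\ref{thm:fast} and Corollary~\ref{cor:vertices}]
Unless both weights are negative, a linear combination of seller and buyer surplus can be maximized exactly in $O((m+n)\log^2(m+n))$ arithmetic operations. An optimal segmentation can be written out in $O(n^2)$ more. The upper boundary of the welfare region, which contains the Pareto frontier, has $O(m^2n^2)$ vertices, and they can be listed in strongly polynomial time.
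\end{theorem}

The input has $2(m+n)$ numbers, so the first bound is near-linear. When both weights are negative we use the LP of size $O(mn)$; we do not have a strongly polynomial algorithm for that case.

\subsection{Further Related Work}

Apart from \citet{DLTZ}, the closest work is that of \citet{BHW}, whose seller screens buyers by quality within each segment. Their supply function plays the role of our cost distribution. They express buyer surplus through virtual values, derive the majorization constraint, and show that it characterizes the buyer optimum. They also discuss discrete values and other Pareto-efficient outcomes. The reduction in Section~\ref{sec:relax} is a finite version of theirs, and we claim no novelty for its idea. Our contributions are the characterization of all profiles, where majorization is insufficient, and the near-linear algorithm. The abstract of an earlier version of their paper \citep{BHW24} also reports a family of extremal markets that generates all welfare outcomes, and an efficient algorithm for computing segmentations. The segments we construct are piecewise equal-profit markets of the kind used by \citet{BBM} and \citet{DLTZ}.

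Private costs also appear in \citet{Yang}, where a broker sells segmentations to the producer, and in \citet{ABMT}, where the designer minimizes worst-case regret. \citet{CDHW} give algorithms for a designer with noisy information about values. All of these problems belong to information design \citep{KG}.

Several of our tools have precedents. Virtual values and their reading as marginal revenues come from \citet{Myerson} and \citet{BR}. Characterizing aggregated allocations by inequalities is in the spirit of \citet{Border}. The greedy rule and its link to convex envelopes resemble the shadow construction in martingale transport \citep{BJ,BHN}. The fast algorithm combines the threshold method for isotonic optimization \citep{HQ} with divide and conquer for monotone matrices \citep{AKMSW}. Our proofs are self-contained.

\section{Preliminary}\label{sec:prelim}

The set of values is $\V=\{v_1,\dots,v_n\}$, where $0<v_1<\dots<v_n$. The costs are $0\le c_1<\dots<c_m$, and $c_j$ occurs with probability $g_j>0$. We put $c_0=0$ and $c_{m+1}=\infty$, and write $x^+=\max\{x,0\}$. A \emph{market} is a vector $f\in\mathbb{R}_+^{\V}$, with demand $F(p)=\sum_{v\ge p}f(v)$. The aggregate market $f^*$ has total mass $1$, and $f_i^*=f^*(v_i)>0$ for all $i$.

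\paragraph{Segmentations.}
A price $p\in\V\cup\{\infty\}$ is optimal for $c_j$ in $f$ if it maximizes $(p-c_j)F(p)$. The price $\infty$ means no sale and gives zero revenue and profit. A \emph{segmentation} is a finite family of markets $f_d$ with $\sum_d f_d=f^*$, together with an optimal price $p_{d,j}$ for each segment $d$ and cost $c_j$. Segment weights are absorbed into the $f_d$. Random tiebreaking is covered by splitting a segment into proportional copies.

\paragraph{Profiles and welfare outcomes.}
The \emph{profile} of a segmentation is the pair $(a,R)$ given by
\[
a_j(v)=\sum_{d:\,p_{d,j}\le v}f_d(v),\qquad R_j=\sum_d p_{d,j}F_d(p_{d,j}),\qquad j\in[m],\ v\in\V.
\]
A pair $(a,R)$ is \emph{achievable} if it is the profile of some segmentation. The seller surplus and the buyer surplus are
\begin{equation}\label{eq:surplus}
\SSur=\sum_{j}g_j\Big(R_j-c_j\sum_v a_j(v)\Big),\qquad
\BSur=\sum_{j}g_j\Big(\sum_v v\,a_j(v)-R_j\Big).
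\end{equation}
The \emph{welfare region} is the set of achievable outcomes $(\SSur,\BSur)$. Its \emph{upper boundary} consists of the outcomes that maximize $\BSur+\lambda\SSur$ for some $\lambda\in\mathbb{R}$.

\paragraph{Convex envelopes.}
A function on $\V$ is convex if its linear interpolation is convex. This amounts to one linear inequality for every three consecutive values. We write $\vex(h)$ for the largest convex function below $h$. The usual scan for the lower hull of sorted points computes it in $O(n)$ operations. Throughout, an operation is an arithmetic operation or a comparison.

\section{Building Segments by Greedy Insertion}\label{sec:greedy}

This section gives the construction behind both main results. Its input is a list of groups of buyers, each marked with the costs at which it should be served and the revenue it should contribute.

\begin{definition}[Atoms]
An \emph{atom} $(j,v,\phi,w)$ is a mass $w>0$ of buyers of value $v$, with a \emph{layer} $j\in\{0,\dots,m\}$ and a \emph{label} $\phi$ satisfying $c_j\le\phi\le\min\{v,c_{j+1}\}$. The \emph{balance} of a list $A$ of atoms is the function
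\[
M_A(t)=\sum_{(j,v,\phi,w)\in A:\ v\ge t}w(\phi-t),\qquad t\in\V.
\]
\end{definition}

Buyers in layer $j$ are meant to buy exactly at the costs $c_1,\dots,c_j$, and the label is their intended virtual value.

We maintain a collection of partly built segments. The \emph{floor} of a segment is the lowest value it contains. Consider a segment with mass $q$ and floor $p$, and let $\phi<v<p$. If we add a mass $\delta=q(p-v)/(v-\phi)$ of buyers of value $v$, then
\begin{equation}\label{eq:marginal}
v(q+\delta)=pq+\phi\delta .
\end{equation}
So the revenue from selling to the entire segment grows by $\phi$ per added buyer. Algorithm~\ref{alg:insert} places an atom in this way, using the lowest floors first.

\begin{algorithm}[ht]
\caption{\textsc{Insert}$(j,v,\phi,w)$}\label{alg:insert}
\begin{algorithmic}[1]
\IF{$\phi=v$}
\STATE Open a new segment consisting of this atom.
\ELSE
\STATE Select segments with floor $p>v$ in nondecreasing order of $p$, until the sum of $q(p-v)$ over them equals $w(v-\phi)$. Split the last one proportionally if necessary. Fail if this sum cannot be reached.
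\STATE Add a mass $q(p-v)/(v-\phi)$ of the atom to each selected segment.
\ENDIF
\end{algorithmic}
\end{algorithm}

The added masses sum to $w$. The next lemma shows that the seller's incentives are automatically respected.

\begin{lemma}[Optimal Prices]\label{lem:prices}
Suppose that $N$ atoms are inserted into the empty collection in nonincreasing order of layer, and that no insertion fails. Then for each $j\in[m]$, in every resulting segment, it is optimal for cost $c_j$ to sell exactly to the buyers of layers $j,\dots,m$. The total revenue from doing so is the sum of $w\phi$ over the atoms of these layers. The process creates at most $N$ segments and takes $O(Nn)$ operations. For rational data, all numbers have polynomial bit length.
\end{lemma}

It remains to understand when an insertion fails. The \emph{headroom} of a collection of segments with masses $q_d$ and floors $p_d$ is
\[
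K(t)=\sum_d q_d(p_d-t)^+ .
\]
It is nonnegative and convex, and an insertion succeeds exactly when $K(v)\ge w(v-\phi)$. The key property of the greedy rule is that it preserves every convex lower bound that the balance allows.

\begin{lemma}[Greedy Insertion Preserves Convex Lower Bounds]\label{lem:greedy}
Let a collection have headroom $K$, and let $A$ be a list of atoms in nonincreasing order of value. Suppose that $C$ is convex and $0\le C\le K+M_A$ on $\V$. Then all atoms of $A$ can be inserted in this order, and the final headroom is at least $C$.
\end{lemma}

\begin{proof}
We use induction on the length of $A$, the empty list being trivial. Let $(j,v,\phi,w)$ be the first atom and $A'$ the rest of the list. No atom has value above $v$, and labels are at most values. Hence
\[
M_A(t)=M_{A'}(t)=0\quad\text{for }t>v,\qquad M_{A'}(v)\le0 .
\]
It suffices to show that the first insertion succeeds and that the new headroom $K'$ satisfies $C\le K'+M_{A'}$.

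If $\phi=v$, then $K'(t)=K(t)+w(v-t)^+$, so $K'+M_{A'}=K+M_A$.

Now let $\phi<v$. Since $0\le C(v)\le K(v)-w(v-\phi)$, the insertion succeeds. Let $p^*$ be the highest floor among the selected segments. There are three ranges of $t$.
\begin{itemize}
\item If $t\le v$, then by \eqref{eq:marginal} the contribution of a selected segment changes from $q(p-t)$ to $q(p-t)+\delta(\phi-t)$. Thus $K'(t)=K(t)+w(\phi-t)$, and $K'(t)+M_{A'}(t)=K(t)+M_A(t)\ge C(t)$. In particular, $K'(v)\ge C(v)$.
\item If $t\ge p^*$, the selected segments contribute nothing before or after the insertion. Thus $K'(t)=K(t)\ge C(t)$.
\item After the insertion no floor lies strictly between $v$ and $p^*$, so $K'$ is affine on $[v,p^*]$. The convex function $C$ is at most $K'$ at both endpoints, and hence on the whole interval.\qedhere
\end{itemize}
\end{proof}

\section{Feasibility of Profiles by Convex Envelopes}\label{sec:char}

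Fix a pair $(a,R)$, and put $a_0=f^*$, $a_{m+1}=0$ and $R_{m+1}=0$. Define
\[
b_j=a_j-a_{j+1}\quad(0\le j\le m),\qquad
e_j=R_j-R_{j+1}-c_j\sum_v b_j(v)\quad(j\in[m]).
\]
Here $b_j$ describes the buyers of layer $j$, and $e_j$ is the profit that type $c_j$ gains by serving them. We call $(a,R)$ \emph{admissible} if every $b_j$ is nonnegative and vanishes at values below $c_j$, and
\begin{equation}\label{eq:adm}
0\le e_j\le\sum_v b_j(v)\big(\min\{v,c_{j+1}\}-c_j\big),\qquad j\in[m].
\end{equation}
For $t\in\V$ let
\[
U_j(t)=\sum_{v\ge t}b_j(v)\big(\min\{v,c_{j+1}\}-t\big),\qquad
L_j(t)=e_j+\sum_{v\ge t}b_j(v)(c_j-t).
\]
Finally, set $M_0=U_0$ and $M_j=\min\{U_j,L_j\}$ for $j\in[m]$.

\begin{theorem}\label{thm:main}
The following statements about $(a,R)$ are equivalent.
\begin{enumerate}
\item[(i)] It is achievable.
\item[(ii)] It is admissible, and there are nonnegative convex functions $C_1,\dots,C_m$ on $\V$ such that, with $C_0=C_{m+1}=0$,
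\begin{equation}\label{eq:chain}
C_j\le C_{j+1}+M_j,\qquad 0\le j\le m.
\end{equation}
\item[(iii)] It is admissible, and the functions defined by $E_{m+1}=0$ and
\[
E_j=\vex(E_{j+1}+M_j),\qquad j=m,\dots,0,
\]
are all nonnegative.
\end{enumerate}
Statement (iii) can be checked in $O(mn)$ operations. If it holds, a segmentation with profile $(a,R)$ can be built in $O(mn^2)$ operations.
\end{theorem}

Since $U_j$ and $L_j$ are affine in $(a,R)$, statement (ii) is a system of linear inequalities.

\begin{corollary}\label{cor:lp}
The set of achievable profiles and the welfare region are linear images of an explicit polytope with $O(mn)$ variables and $O(mn)$ constraints, each involving $O(1)$ variables. The polytope does not depend on $(g_j)_j$. A segmentation maximizing any linear function of the profile can be found by solving one LP over it, followed by $O(mn^2)$ operations.\footnote{This includes the lower boundary of the region. As printed in \citet{DLTZ}, the formula for the minimum social welfare of a flow is an empty sum when $m=1$, which would permit negative buyer surplus. The last fragment of a path appears to need separate treatment there. We do not use their results.}
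\end{corollary}

The next two subsections give the two directions of Theorem~\ref{thm:main}. Full proofs are in Appendix~\ref{app:char}.

\subsection{Convex Functions from Segmentations}

For necessity we take $C_j$ to be the headroom of the buyers served at cost $c_j$. The inequality involving $L_j$ then reflects that type $c_j$ does not wish to raise a price to $t$. The one involving $U_j$ reflects that type $c_{j+1}$ does not wish to lower a price to $t$.

\begin{lemma}\label{lem:necessary}
The profile of any segmentation is admissible, and \eqref{eq:chain} holds for
\[
C_j(t)=\sum_{d:\,p_{d,j}<\infty}F_d(p_{d,j})\,(p_{d,j}-t)^+,\qquad j\in[m].
\]
\end{lemma}

\subsection{Segmentations from Convex Functions}

For sufficiency we convert an admissible pair into atoms.

\begin{definition}[Canonical Atoms]\label{def:canon}
In layer $0$, give the mass $b_0(v)$ the label $\min\{v,c_1\}$. In layer $j\ge1$, first give all of $b_j$ the label $c_j$. Then go through its buyers from the highest value downward, raising labels to $\min\{v,c_{j+1}\}$, until the sum of $w(\phi-c_j)$ over the layer equals $e_j$. Let $A_j$ be the resulting list of atoms, in nonincreasing order of value.
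\end{definition}

The process reaches $e_j$ by \eqref{eq:adm}, and it splits at most one value between two labels. Because labels are raised from the top, for $j\ge1$ the sum of $w(\phi-c_j)$ over the atoms of $A_j$ with value at least $t$ is
\[
\min\Big\{e_j,\ \sum_{v\ge t}b_j(v)\big(\min\{v,c_{j+1}\}-c_j\big)\Big\}.
\]
Adding $\sum_{v\ge t}b_j(v)(c_j-t)$ gives
\begin{equation}\label{eq:canon}
M_{A_j}=M_j ,
\end{equation}
which also holds for $j=0$ by definition. Therefore \eqref{eq:chain} is exactly what is needed to apply Lemma~\ref{lem:greedy} to $A_m,A_{m-1},\dots,A_0$ in turn.

\subsection{Tightness of the Characterization}

The number of variables cannot be reduced by more than a constant factor. This lower bound concerns profiles; we do not claim it for the two-dimensional welfare region.

\begin{proposition}\label{prop:dim}
If $c_m<v_1$, the set of achievable profiles has dimension at least $m(n-1)$. Any polyhedron that projects onto it therefore has at least $m(n-1)$ variables.
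\end{proposition}

The convexity constraints cannot be dropped either. Summing \eqref{eq:chain} over $j$ gives the \emph{majorization constraint}
\begin{equation}\label{eq:major}
M_0+M_1+\dots+M_m\ge0 .
\end{equation}

\begin{proposition}\label{prop:example}
There is an instance with $n=3$ and $m=2$ in which an admissible pair satisfying \eqref{eq:major} has strictly smaller $\SSur+\BSur$ than every segmentation.
\end{proposition}

\section{Optimal Outcomes in Near-Linear Time}\label{sec:fast}

\begin{theorem}\label{thm:fast}
Let $\alpha,\beta\in\mathbb{R}$ be not both negative. An achievable outcome maximizing $\alpha\SSur+\beta\BSur$ can be computed in $O((m+n)\log^2(m+n))$ operations. A segmentation with at most $2n$ segments that attains it can be computed in $O(n^2)$ further operations. The algorithm is deterministic and strongly polynomial.
\end{theorem}

The cases with $\beta\le0$ are solved by full revelation or by no segmentation. For the rest of this section the objective is $\BSur+\lambda\SSur$, with $\lambda$ of either sign.

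\subsection{The Majorization Relaxation}\label{sec:relax}

Following \citet{BHW}, we charge the objective to individual buyers through their virtual values. Let
\[
G(x)=\sum_{j\in[m]:\,c_j\le x}g_j,\qquad \Gamma(x)=\sum_{j\in[m]} g_j(x-c_j)^+,\qquad H_i(x)=(v_i-x)G(x)+\lambda\Gamma(x),
\]
and let $\rho_k=v_kF^*(v_k)$, with $\rho_{n+1}=0$.

A \emph{labeling} distributes each mass $f_i^*$ over finitely many labels in $[0,v_i]$. We refer to the buyers of value $v_i$ as \emph{row} $i$, and write $X_i$ for the sum of $w\phi$ over this row. The \emph{score} of a labeling is the sum of $wH_i(\phi)$ over all rows and labels. The labeling is \emph{majorizing} if
\begin{equation}\label{eq:nested}
\sum_{i\ge k}X_i\ge\rho_k,\qquad k\in[n].
\end{equation}
It is \emph{sorted} if, for $i<i'$, every label used in row $i$ is at most every label used in row $i'$.

\begin{lemma}\label{lem:relax}
For every segmentation there is a majorizing labeling whose score is at least $\BSur+\lambda\SSur$. Conversely, greedy insertion turns any sorted majorizing labeling into a segmentation with
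\[
\SSur=\sum w\,\Gamma(\phi),\qquad \BSur=\sum w\,(v-\phi)G(\phi).
\]
The objective value of this segmentation equals the score.
\end{lemma}

\subsection{An Explicit Optimal Labeling}

For a multiplier $\gamma\ge0$, let $\phi_i(\gamma)$ be the largest maximizer of $H_i(x)+\gamma x$ over $x\in[0,v_i]$. Let $\Phi_i=\{c_j: j\in[m],\ c_j<v_i\}\cup\{v_i\}$. Define
\[
S_k(\gamma)=\sum_{i\ge k}f_i^*\phi_i(\gamma)-\rho_k,\qquad k\in[n+1],
\]
and let $\kappa(\gamma)$ be the largest $k$ that minimizes $S_k(\gamma)$.

\begin{lemma}[Monotonicity]\label{lem:mono}
The label $\phi_i(\gamma)$ exists, lies in $\Phi_i$, and is nondecreasing in $i$ and in $\gamma$. The functions $\phi_i$ and $\kappa$ are nondecreasing, right-continuous step functions of $\gamma$, and $\kappa(\gamma)=n+1$ for large $\gamma$.
\end{lemma}

We write $\gamma^-$ for a left limit, with the convention $\phi_i(0^-)=\phi_i(0)$. Define
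\[
\gamma_i=\min\{\gamma\ge0:\kappa(\gamma)>i\},\qquad \ell_i=\phi_i(\gamma_i^-),\qquad u_i=\phi_i(\gamma_i).
\]
All three sequences are nondecreasing in $i$, and $\ell_i\le u_i$. A \emph{block} is a maximal interval of rows with the same $\gamma_i$. We label the rows as follows.
\begin{itemize}
\item If $\gamma_i=0$, row $i$ receives the label $u_i$.
\item In a block $\{s,\dots,s'-1\}$ with a positive multiplier, row $i$ starts with the label $\ell_i$. Buyers are then switched from $\ell_i$ to $u_i$, from the highest row downward, until $\sum_{s\le i<s'}X_i=\rho_s-\rho_{s'}$.
\end{itemize}

\begin{lemma}\label{lem:opt}
This labeling is well defined, sorted and majorizing. It has the largest score among all majorizing labelings.
\end{lemma}

\subsection{Computing the Labeling}

The functions $\phi_i$ can have about $mn$ breakpoints in total, so we cannot afford to list them. We use two nested searches. The inner one evaluates $\kappa$ at many points at once. A \emph{threshold} is either a number $\theta\ge0$ or a left limit $\theta^-$ with $\theta>0$.

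\begin{lemma}\label{lem:locate}
Given $O(m+n)$ thresholds, the values of $\kappa$ at all of them can be computed in $O((m+n)\log(m+n))$ operations.
\end{lemma}

The outer search solves the middle row first, then the middle rows of the two halves, and so on. The labels already found confine the rows of a round to essentially disjoint ranges. Only $O(m+n)$ breakpoints are therefore relevant in each round.

\begin{lemma}\label{lem:compute}
All $\gamma_i$, $\ell_i$ and $u_i$ can be computed in $O((m+n)\log^2(m+n))$ operations.
\end{lemma}

Theorem~\ref{thm:fast} follows from Lemmas~\ref{lem:relax}, \ref{lem:opt} and~\ref{lem:compute}. The explicit form of the optimum also limits how often it can change as $\lambda$ varies.

\begin{corollary}\label{cor:vertices}
The upper boundary of the welfare region has $O(m^2n^2)$ vertices. They can be listed, each with a segmentation attaining it, in strongly polynomial time.
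\end{corollary}

\begin{thebibliography}{99}
\small
\bibitem[Aggarwal et~al.(1987)]{AKMSW}
A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor and R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica}, 2, 1987.

\bibitem[Arieli et~al.(2025)]{ABMT}
I.~Arieli, Y.~Babichenko, O.~Madmon and M.~Tennenholtz. Robust price discrimination. \emph{Games and Economic Behavior}, 2025.

\bibitem[Beiglb\"ock et~al.(2022)]{BHN}
M.~Beiglb\"ock, D.~Hobson and D.~Norgilas. The potential of the shadow measure. \emph{Electronic Communications in Probability}, 27, 2022.

\bibitem[Beiglb\"ock and Juillet(2016)]{BJ}
M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability}, 44(1), 2016.

\bibitem[Bergemann et~al.(2015)]{BBM}
D.~Bergemann, B.~Brooks and S.~Morris. The limits of price discrimination. \emph{American Economic Review}, 105(3), 2015.

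\bibitem[Bergemann et~al.(2024)]{BHW24}
D.~Bergemann, T.~Heumann and M.~C. Wang. A unified approach to second and third degree price discrimination. Cowles Foundation Discussion Paper 2376, 2024.

\bibitem[Bergemann et~al.(2026)]{BHW}
D.~Bergemann, T.~Heumann and M.~C. Wang. Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366, version of June 2026.

\bibitem[Border(1991)]{Border}
K.~Border. Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59(4), 1991.

\bibitem[Bulow and Roberts(1989)]{BR}
J.~Bulow and J.~Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5), 1989.

\bibitem[Cummings et~al.(2020)]{CDHW}
R.~Cummings, N.~Devanur, Z.~Huang and X.~Wang. Algorithmic price discrimination. In \emph{SODA}, 2020.

\bibitem[Deng et~al.(2026)]{DLTZ}
Y.~Deng, Y.~Li, W.~Tang and H.~Zhang. The limits of price discrimination with a Bayesian seller. arXiv:2607.12615, 2026. Abstract in \emph{ACM EC} 2026.

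\bibitem[Hochbaum and Queyranne(2003)]{HQ}
D.~Hochbaum and M.~Queyranne. Minimizing a convex cost closure set. \emph{SIAM Journal on Discrete Mathematics}, 16(2), 2003.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6), 2011.

\bibitem[Myerson(1981)]{Myerson}
R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Yang(2022)]{Yang}
K.~H. Yang. Selling consumer data for profit: Optimal market-segmentation design and its consequences. \emph{American Economic Review}, 112(4), 2022.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:greedy}}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Each segment is a sequence of pieces of atoms, with strictly decreasing values and nonincreasing layers. We claim that pricing at the value of the $k$-th piece yields as revenue the sum of mass times label over the first $k$ pieces. This holds for the first piece, whose label is its value. It is preserved by \eqref{eq:marginal} when a piece is added, and it is unaffected by proportional splitting.

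The profit of cost $c_j$ at this price is therefore the sum of mass times $(\phi-c_j)$ over the first $k$ pieces. Pieces of layers at least $j$ have $\phi\ge c_j$ and form an initial part of the sequence. All later pieces have $\phi\le c_j$. Selling to exactly this initial part is thus best among the support prices and $\infty$. Any other price either sells nothing or is worse than the next support price above it. Summing revenues over segments gives the revenue claim.

Each insertion increases the number of segments by at most one. Store the segments in $n$ buckets according to their floors. An insertion spends $O(n)$ operations on scanning buckets and copying one segment, plus $O(1)$ for each piece it adds. There are at most $Nn$ pieces at the end, so the total is $O(Nn)$. Each piece records its layer, which specifies the prices.

For bit lengths, scale values and labels to integers. An insertion multiplies a common denominator of all atom masses and total segment masses by at most the two integers $p^*-v$ and $v-\phi$, where $p^*$ is the highest selected floor. These masses are bounded by the total mass of the atoms. The share of a piece within its segment is a product of at most $n$ ratios of differences of values and labels. All numbers thus have polynomial length.
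\end{proof}

\section{Missing Proofs in Section~\ref{sec:char}}\label{app:char}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
The quantities $b_j,e_j,U_j,L_j,C_j$ are sums of contributions of individual segments. It suffices to prove admissibility and the separate inequalities $C_j\le C_{j+1}+U_j$ and $C_j\le C_{j+1}+L_j$ for the contribution of one segment $f$.

Let its prices be $p_1,\dots,p_m$, and put $p_{m+1}=\infty$. Replace any price that sells nothing by $\infty$, which changes none of the quantities. A finite $p_j$ is then at least $c_j$. It also lies in the support of $f$, since otherwise raising it to the next support point would increase the profit. For $j<m$, adding the two inequalities stating that types $c_j$ and $c_{j+1}$ do not prefer each other's price gives $F(p_j)\ge F(p_{j+1})$. Hence $p_j\le p_{j+1}$. So $b_j$ is the restriction of $f$ to $[p_j,p_{j+1})$, and $b_0$ is its restriction to the values below $p_1$. This proves the sign and support conditions.

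Fix $j\in[m]$ and write $p=p_j$ and $p'=p_{j+1}$. If $p=\infty$, all terms vanish, so let $p$ be finite. Let $q,q'$ be the quantities and $r,r'$ the revenues at the two prices. Optimality of $p$ gives
\[
e_j=(r-c_jq)-(r'-c_jq')\ge0 .
\]
We have $r-r'\le p(q-q')$ because $r'\ge pq'$. For $j<m$, optimality of $p'$ gives $r-r'\le c_{j+1}(q-q')$. Hence
\begin{equation}\label{eq:increment}
r-r'\le (q-q')\min\{p,c_{j+1}\}\le\sum_v b_j(v)\min\{v,c_{j+1}\},
\end{equation}
which proves \eqref{eq:adm}. Now let $t\in\V$.

\emph{Case $t\le p$.} Here $C_j(t)-C_{j+1}(t)=r-r'-t(q-q')$. This equals $L_j(t)$, and it is at most $U_j(t)$ by \eqref{eq:increment}.

\emph{Case $p<t<p'$.} Here $C_j(t)=0$, $C_{j+1}(t)=r'-tq'\ge0$, and $\sum_{v\ge t}b_j(v)=F(t)-q'$. By optimality of $p$,
\[
C_{j+1}(t)+L_j(t)=(r-c_jq)-(t-c_j)F(t)\ge0 .
\]
If $t\le c_{j+1}$, every term of $U_j(t)$ is nonnegative. If $t>c_{j+1}$, then $j<m$, and by optimality of $p'$,
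\[
C_{j+1}(t)+U_j(t)=(r'-c_{j+1}q')-(t-c_{j+1})F(t)\ge0 .
\]

\emph{Case $t\ge p'$.} Here $C_j(t)=C_{j+1}(t)=U_j(t)=0$ and $L_j(t)=e_j\ge0$.

For $j=0$ we need only $C_1+U_0\ge0$. The argument for $U_j$ in the second case gives this for $t<p_1$, and both terms vanish for $t\ge p_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions in Lemma~\ref{lem:necessary} are nonnegative and convex, so (i) implies (ii).

Assume (ii). Start from the empty collection, whose headroom is $C_{m+1}=0$, and insert the canonical lists $A_m,\dots,A_0$ in this order. Suppose that the headroom $K$ before $A_j$ is at least $C_{j+1}$. Then \eqref{eq:chain} and \eqref{eq:canon} give $0\le C_j\le K+M_{A_j}$. By Lemma~\ref{lem:greedy}, all of $A_j$ is inserted and the new headroom is at least $C_j$. So no insertion fails, and the final segments sum to $\sum_j b_j=f^*$. By Lemma~\ref{lem:prices}, cost $c_j$ can optimally sell to $\sum_{k\ge j}b_k=a_j$, with revenue
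\[
\sum_{k\ge j}\Big(e_k+c_k\sum_v b_k(v)\Big)=\sum_{k\ge j}(R_k-R_{k+1})=R_j .
\]
This proves (i).

If (ii) holds, downward induction gives $E_j\ge C_j\ge0$, because $C_j$ is a convex function below $E_{j+1}+M_j$. If (iii) holds, then (ii) holds with $C_j=E_j$ for $j\in[m]$; the inequality for $j=0$ follows from $0\le E_0\le E_1+M_0$.

Each $M_j$ is computed from suffix sums in $O(n)$ operations, and each envelope takes $O(n)$ more. There are at most $(m+1)n+m$ canonical atoms, so the construction takes $O(mn^2)$ operations by Lemma~\ref{lem:prices}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Use the variables $a_j(v),R_j,b_j(v),e_j,C_j(t)$, together with the suffix sums
\[
B_j(t)=\sum_{v\ge t}b_j(v),\qquad T_j(t)=\sum_{v\ge t}b_j(v)\min\{v,c_{j+1}\}.
\]
Each suffix sum is tied to the next by an equation in at most three variables. The definition of $e_j$ and condition \eqref{eq:adm} become
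\[
e_j=R_j-R_{j+1}-c_jB_j(v_1),\qquad 0\le e_j\le T_j(v_1)-c_jB_j(v_1).
\]
Condition \eqref{eq:chain} becomes, for all $t\in\V$,
\begin{align*}
C_j(t)&\le C_{j+1}(t)+T_j(t)-tB_j(t), && 0\le j\le m,\\
C_j(t)&\le C_{j+1}(t)+e_j+(c_j-t)B_j(t), && 1\le j\le m.
\end{align*}
Add the definition of $b_j$, its sign and support conditions, and nonnegativity and convexity of $C_j$. This gives $O(mn)$ constraints with $O(1)$ variables each. The feasible set is bounded, because admissibility bounds $(a,R)$ and $0\le C_j\le\sum_{k\ge j}U_k$. The claims now follow from Theorem~\ref{thm:main} and \eqref{eq:surplus}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Full revelation achieves $a_j=f^*$ for all $j$. Fix $i<n$, $j\in[m]$ and a small $\varepsilon>0$. Form one segment with mass $\varepsilon$ at $v_i$ and mass $\varepsilon(v_i-c_j)/(v_n-v_i)$ at $v_n$, and reveal the values of all other buyers. In this segment cost $c_j$ is indifferent between $v_i$ and $v_n$. We may thus let lower costs charge $v_i$ and all other costs charge $v_n$. Compared with full revelation, $a_k(v_i)$ falls by $\varepsilon$ for $k\ge j$, and no other coordinate of $a$ changes. These $m(n-1)$ changes are linearly independent.
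\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let the values be $(2,3,4)$ with masses $(4,1,3)$, measured in units of $1/8$. Let the costs be $(0,1)$ with probabilities $(1/5,4/5)$. Consider
\[
b_0=(0,1,0),\quad b_1=(4,0,0),\quad b_2=(0,0,3),\qquad R_1=16,\quad R_2=12 .
\]
This pair is admissible, with $e_1=4$ and $e_2=9$. It has $M_j=U_j$ for all $j$, where
\[
U_2=(6,3,0),\qquad U_1=(-4,0,0),\qquad U_0=(-2,-3,0).
\]
These sum to zero, so \eqref{eq:major} holds. However, $E_1=\vex(2,3,0)=(2,1,0)$, and $E_1+M_0$ equals $-2$ at $t=3$. The pair is therefore not achievable. Since always $M_j\le U_j$, no other revenues make these layers achievable.

For any admissible pair satisfying \eqref{eq:major}, we have $U_0+U_1+U_2\ge0$. At $t=4$ this forces $b_0(4)=b_1(4)=0$. At $t=2$ it then reads
\[
2b_0(2)+3b_0(3)+b_1(2)+2b_1(3)\le7 .
\]
Five times the welfare lost relative to efficient trade is
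\[
D=6b_0(2)+11b_0(3)+4b_1(2)+8b_1(3).
\]
Using $5/2$ times the preceding inequality, we obtain
\[
D\le\tfrac{35}{2}+\Big(b_0(2)+\tfrac32b_1(2)\Big)+\Big(\tfrac72b_0(3)+3b_1(3)\Big)\le\tfrac{35}{2}+6+\tfrac72=27 .
\]
Equality requires $b_1(2)=4$ and $b_0(3)=1$, which are the layers above. Our pair has $D=27$, whereas every segmentation has $D<27$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:fast}}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Suppose that each cost $c_k$ sells to the atoms of layers at least $k$, and collects the sum of their $w\phi$. By \eqref{eq:surplus}, an atom $(j,v,\phi,w)$ then contributes
\[
w\sum_{k=1}^{j}g_k(\phi-c_k)=w\,\Gamma(\phi)\ \text{ to }\SSur,\qquad
w(v-\phi)\sum_{k=1}^{j}g_k\le w(v-\phi)G(\phi)\ \text{ to }\BSur .
\]
Both relations use $c_j\le\phi\le c_{j+1}$. The inequality is an equality if $\phi<c_{j+1}$.

Given a segmentation, apply this to the canonical atoms of its profile. They form a labeling with score at least $\BSur+\lambda\SSur$. The balance of a labeling at $v_k$ is $\sum_{i\ge k}X_i-\rho_k$, so \eqref{eq:canon} and \eqref{eq:major} show that this labeling is majorizing.

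Conversely, take a sorted majorizing labeling. Put each label $\phi$ in the layer $j$ with $c_j\le\phi<c_{j+1}$. List the atoms by decreasing value, breaking ties by decreasing label. The balance of the list is nonnegative, so Lemma~\ref{lem:greedy} applies with $K=C=0$. Since the labeling is sorted, layers are nonincreasing along the list, and Lemma~\ref{lem:prices} applies too. The contributions above hold with equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $y<y'$ be consecutive points of $\Phi_i\cup\{0\}$. The function $H_i(x)+\gamma x$ is affine on $[y,y')$, and its value at $y'$ is at least its left limit there. If its slope is negative, every interior point is worse than $y$. Otherwise $y'$ is at least as good as every point of $[y,y')$. If $0\notin\Phi_i$, the slope on the first interval is $\gamma\ge0$. So the largest maximizer exists and belongs to $\Phi_i$.

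Let $i\le i'$ and $\gamma\le\gamma'$. The objective for $(i',\gamma')$ exceeds that for $(i,\gamma)$ by $(v_{i'}-v_i)G(x)+(\gamma'-\gamma)x$, which is nondecreasing in $x$. Hence $\phi_i(\gamma)$ is at least as good for $(i',\gamma')$ as every smaller label. This gives $\phi_{i'}(\gamma')\ge\phi_i(\gamma)$.

As a function of $\gamma$, the label $\phi_i$ is the right derivative of a maximum of finitely many lines. It is therefore a right-continuous step function, and so is $\kappa$. For $k<k'$, the difference $S_k-S_{k'}$ is nondecreasing in $\gamma$, so the largest minimizer $\kappa$ is nondecreasing. For large $\gamma$ we have $\phi_i(\gamma)=v_i$ for all $i$. Then $S_k\ge0=S_{n+1}$ for all $k$, and $\kappa=n+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
\emph{Feasibility.} A block with multiplier $\gamma>0$ is $\{s,\dots,s'-1\}$, where $s=\kappa(\gamma^-)$ and $s'=\kappa(\gamma)$. For $s\le k\le s'$, the inequalities $S_k(\gamma)\ge S_{s'}(\gamma)$ and $S_s(\gamma^-)\le S_k(\gamma^-)$ say that
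\begin{equation}\label{eq:block}
\sum_{k\le i<s'}f_i^*u_i\ge\rho_k-\rho_{s'},\qquad \sum_{s\le i<k}f_i^*\ell_i\le\rho_s-\rho_k .
\end{equation}
Take $k=s$ in the first and $k=s'$ in the second. They show that the switching process reaches the total $\rho_s-\rho_{s'}$, say in row $i_0$. For every $k$ in the block we then have
\begin{equation}\label{eq:suffix}
\sum_{k\le i<s'}X_i\ge\rho_k-\rho_{s'} .
\end{equation}
For $k>i_0$ this is the first inequality of \eqref{eq:block}. For $k\le i_0$ it follows by subtracting the second from the block total. In the block with multiplier $0$, \eqref{eq:suffix} holds with $s'=\kappa(0)$, because $S_k(0)\ge S_{s'}(0)$.

All blocks after the first have positive multipliers, so their totals telescope. This proves \eqref{eq:nested}, with equality whenever $\gamma_k>\gamma_{k-1}$, where $\gamma_0=0$.

\emph{Sortedness.} Let $i<i'$. If $\gamma_i<\gamma_{i'}$, then $u_i\le\ell_{i'}$ by Lemma~\ref{lem:mono}. Within a block, either row $i$ uses only $\ell_i$, or row $i'$ uses only $u_{i'}$. Since $\ell_i\le\ell_{i'}$ and $u_i\le u_{i'}$, the labels are in order in both cases.

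\emph{Optimality.} Let $h_i=\max_{x\in[0,v_i]}(H_i(x)+\gamma_ix)$. The score of any majorizing labeling is at most
\[
\sum_i f_i^*h_i-\sum_i\gamma_iX_i
=\sum_i f_i^*h_i-\sum_k(\gamma_k-\gamma_{k-1})\sum_{i\ge k}X_i
\le\sum_i f_i^*h_i-\sum_k(\gamma_k-\gamma_{k-1})\rho_k .
\]
The label $u_i$ attains $h_i$ by definition, and $\ell_i$ does so by continuity in $\gamma$. Our labeling also meets \eqref{eq:nested} with equality wherever $\gamma_k>\gamma_{k-1}$. It therefore attains the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Merge the values and costs into one sorted list, tabulate $G$ and $\Gamma$ on it, and compute all $\rho_k$. Labels are stored as positions in this list. We treat $\theta^-$ as $\theta-\varepsilon$ for a symbolic infinitesimal $\varepsilon>0$. Every comparison below tests the sign of an affine function of the threshold, so this costs only a constant factor.

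\emph{One threshold.} Suppose we know that $\kappa(\theta)\in[s,s']$, and that $\phi_i(\theta)\in[x,y]$ for $s\le i<s'$. Let $m'$ be the number of costs in $[x,y]$. The value $H_i(c_j)+\theta c_j$ is an affine function of $v_i$ with slope $G(c_j)$, and these slopes increase with $j$. Sweep through the rows in increasing order. Before row $i$, add to an upper envelope the lines of the costs in $[x,y]$ that are below $v_i$ and not yet added. Both the slopes and the query points increase. The envelope can therefore be kept in a double-ended queue that each line enters and leaves at most once, with ties resolved toward the larger label. Comparing the best line with the label $v_i$ gives $\phi_i(\theta)$. Suffix sums then give $S_k(\theta)-S_{s'}(\theta)$ for $s\le k\le s'$, and hence $\kappa(\theta)$. The work is $O(1+s'-s+m')$.

\emph{All thresholds.} Sort the thresholds, and start with the ranges $[1,n+1]$ and $[0,v_n]$. A recursive call receives a sublist of thresholds, with ranges $[s,s']$ and $[x,y]$ that are valid for all of them. It processes the median threshold $\theta$ and obtains $k=\kappa(\theta)$. Put $z=\phi_k(\theta)$ if $k<s'$, and $z=y$ otherwise. By Lemma~\ref{lem:mono}, the ranges $[s,k]$ and $[x,z]$ are valid for the smaller thresholds, and the ranges $[k,s']$ and $[z,y]$ are valid for the larger ones.

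At any one depth of the recursion there are $O(m+n)$ calls. Their sets of rows are disjoint, and their label intervals have disjoint interiors. Each depth thus takes $O(m+n)$ operations, and there are $O(\log(m+n))$ depths.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
We run one round for each $h=\lfloor\log_2n\rfloor,\dots,0$. Round $h$ finds $\ell_i$ and $u_i$ for the rows $i$ that are odd multiples of $2^h$. For such a row, the rows $i\pm2^h$ have been solved earlier or lie outside $[n]$. In the latter case we use $0$ as the lower bound or $v_n$ as the upper bound. By monotonicity, both $\ell_i$ and $u_i$ lie in
\[
\Psi_i=\Phi_i\cap\big([\ell_{i-2^h},\ell_{i+2^h}]\cup[u_{i-2^h},u_{i+2^h}]\big).
\]
Within a round, the $\ell$-intervals have disjoint interiors, and so do the $u$-intervals. The sets $\Psi_i$ therefore have total size $O(m+n)$.

For each row of the round, compute the upper envelope of the lines $\gamma\mapsto H_i(x)+\gamma x$ with $x\in\Psi_i$. Apply Lemma~\ref{lem:locate} once, to the threshold $0$ and to $\theta^-$ and $\theta$ for every positive breakpoint $\theta$ of these envelopes. We have
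\[
\gamma_i\le\theta\iff\kappa(\theta)>i,\qquad \gamma_i<\theta\iff\kappa(\theta^-)>i .
\]
So we learn whether $\gamma_i=0$, and where $\gamma_i$ lies among the breakpoints of row $i$. This identifies the largest maximizer over $\Psi_i$ at $\gamma_i$ and, if $\gamma_i>0$, just below $\gamma_i$. These maximizers are $u_i$ and $\ell_i$, because $\Psi_i$ contains both. If $\gamma_i=0$, then $\ell_i=u_i$. A round takes $O((m+n)\log(m+n))$ operations.

It remains to find the multipliers. Consider a block $\{s,\dots,s'-1\}$ with multiplier $\gamma>0$. We have $S_s(\gamma^-)<S_{s'}(\gamma^-)$ and $S_s(\gamma)\ge S_{s'}(\gamma)$, so some row $i$ of the block has $\ell_i<u_i$. Both labels are maximizers at $\gamma$, which gives
\[
\gamma=\frac{H_i(\ell_i)-H_i(u_i)}{u_i-\ell_i}.
\]
Form the list consisting of $0$ and these ratios for all rows with $\ell_i<u_i$. It contains every multiplier. One more application of Lemma~\ref{lem:locate} yields each $\gamma_i$ as the smallest member $\theta$ of the list with $\kappa(\theta)>i$.
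\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If $\beta\le0\le\alpha$, full revelation is optimal, since it maximizes $\SSur$ and has $\BSur=0$. If $\beta=0$ and $\alpha<0$, the unsegmented market is optimal, since the seller can always ignore a segmentation. Its optimal prices are read off the upper envelope of the lines $c\mapsto(v_i-c)F^*(v_i)$ and the zero line. Both outcomes are computed in $O(m+n)$ operations.

If $\beta>0$, put $\lambda=\alpha/\beta$. After Lemma~\ref{lem:compute}, the labeling of Lemma~\ref{lem:opt} takes $O(n)$ operations to form. By Lemma~\ref{lem:relax}, its score bounds the objective of every segmentation, and it is attained by a segmentation whose outcome is given by the formulas of that lemma. The labeling has at most $2n$ atoms. By Lemma~\ref{lem:prices}, this segmentation has at most $2n$ segments and is built in $O(n^2)$ operations.

Every number used before the insertion phase is obtained from the input by a bounded number of nested sums, products and quotients, so it has polynomial bit length. Lemma~\ref{lem:prices} covers the insertion phase.
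\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vertices}]
For each $i$, the function $(\lambda,\gamma)\mapsto\max_{x\in\Phi_i}(H_i(x)+\gamma x)$ is a maximum of at most $m+1$ affine functions on the plane. Its regions of linearity form a planar subdivision with $O(m)$ edges. No edge is parallel to the $\gamma$-axis, because the coefficients $x$ of $\gamma$ are distinct. The edges of all $n$ subdivisions, together with the line $\gamma=0$, have $O(m^2n^2)$ endpoints and isolated intersection points. The $\lambda$-coordinates of these points cut the real line into $O(m^2n^2)$ open intervals.

Over any one interval, the vertical order of the edges and the line $\gamma=0$ is fixed, including coincidences. So the sequence of vectors $(\phi_1(\gamma),\dots,\phi_n(\gamma))$ met as $\gamma$ grows from $0$ is the same throughout the interval. This sequence determines the blocks and all $\ell_i$ and $u_i$, and hence the labeling of Lemma~\ref{lem:opt}. A single outcome is therefore optimal on the whole interval.

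The welfare region is a polytope by Corollary~\ref{cor:lp}. Each vertex on its upper boundary is the unique maximizer for a nonempty open set of $\lambda$, so it is one of these $O(m^2n^2)$ outcomes. Conversely, an outcome that is optimal on an open interval of $\lambda$ is a vertex. To list the vertices, compute the intervals and apply Theorem~\ref{thm:fast} once in each.
\end{proof}

\end{document}
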